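# The exact limit of detection in a factor model with prior knowledge of the components

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without prior knowledge, a component of a linear mixture can be reliably detected from $n$ noisy $p$-dimensional samples only if its variance exceeds $\sigma^2\sqrt{p/n}$. Knowledge about its response vector, such as smoothness, lowers this limit. We determine by how much. For an arbitrary bounded set of admissible response vectors, in any dimension, the number of samples needed for reliable detection is determined, up to a factor $1+o(1)$, by a testing problem for a single Gaussian vector. The proof rests on two-sided Hamilton–Jacobi inequalities for Rényi divergences, with an error that stays bounded. For smoothness classes we obtain the limit in closed form. It is attained, for any fixed number of components, by counting eigenvalues of a filtered covariance matrix. This estimator controls overestimation at every sample size and adapts to unknown smoothness without loss.

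*Keywords:* Pseudorank estimation; Limit of detection; Smooth principal component analysis; Minimax testing; Rényi divergence

## 1. Introduction

The hardest part of counting the components of a mixture is deciding whether a weak one is present. When nothing is known about its response vector, the answer is classical. A component of variance $\lambda$ separates from the noise eigenvalues if

$$\lambda>\sigma^2\sqrt{p/n}\tag{1}$$

[1,2], and below this value no test detects it reliably [20].

In spectroscopy one usually knows more. Spectra are smooth, nonnegative, sparse in some basis, or close to the entries of a library. Kritchman and Nadler [15, Section 2.1.1] observed that compressing the data to $k$ well chosen features replaces $p$ by $k$ in Eq. (1), and they recommended smoothing before rank determination. This leaves two questions. What replaces Eq. (1) for a given piece of prior knowledge? Can smoothing followed by an eigenvalue test reach the new limit?

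Partial answers are known. For sparse vectors there are minimax rates, up to constants [6]. For vectors with i.i.d. coordinates, second moment methods give bounds that are sharp for some distributions [3,21]. The exact threshold for bounded i.i.d. coordinates is known in the spiked Wigner model [9]. For rectangular data matrices the corresponding statement was proved in part of the parameter range and conjectured in the rest [8]. There are also formulas for the mutual information [18], including for dependent coordinates [22]. Their errors grow with the dimension, so they cannot show that detection is impossible. For smooth components, methods and estimation rates are available [5,23], but we know of no exact detection limit.

In this paper we answer the first question for *arbitrary* prior knowledge. Theorem 1 reduces detection from $n$ samples to detection from one spectrum, at an explicit exchange rate and with no loss in the constant. It assumes no independence, convexity or symmetry of the admissible vectors, and no relation between $p$ and $n$. We then answer the second question for smoothness classes. A specific filter attains the limit and counts the components, whereas plain compression needs a constant factor more samples.

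The proof of Theorem 1 builds on the interpolation method [16] and on Mourrat's Hamilton–Jacobi approach to mutual information [19]. The new step is to work with a moment of order $1+\theta$ of the likelihood ratio. A second derivative of this moment controls all the relevant fluctuations, so a maximum principle gives a bounded error for every prior. We pass between tests and such moments by reverse hypercontractivity, whose use in converse theorems we take from [17].

Section 2 states the results and the algorithm. Section 3 works out two examples, and Section 4 is a short discussion. The theorems are proved in the appendices.

## 2. Problem formulation and main results

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbb E_0$ for expectation under pure noise. The vector $\xi$ is $\mathcal N(0,I_p)$. The constant $B\ge3$ is fixed.

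**Problem formulation.** We observe $n$ independent samples, the rows of a matrix $X$, from

$$x=\sum_{j=1}^K u_jv_j+\sigma\xi=Vu+\sigma\xi .\tag{2}$$

The scores $u$ are independent of $\xi$ and satisfy $\mathbb E uu'=I_K$ and $\mathbb E\|u\|^4\le B$. Their law is otherwise unknown. The scale is carried by $V$, so a single component has variance $\lambda=\|v\|^2$. The noise level is known, except in a remark in Section 3.1. We set $\sigma=1$ wherever it is not displayed.

Prior knowledge is a set $\mathcal V\subset\mathbb R^p$ of admissible response vectors. The smallest error in testing $K=0$ against $K=1$ is

$$R_n(\mathcal V)=\inf_\varphi\Big\{\mathbb E_0\varphi+\sup\mathbb E(1-\varphi)\Big\}.$$

The infimum is over all tests, and the supremum is over $v\in\mathcal V$ and all admissible score laws. We write $R_n^G\le R_n$ for the same quantity when the scores are known to be standard Gaussian.

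### 2.1. The limit of detection for arbitrary prior knowledge

Consider a single spectrum of strength $r$,

$$y=\sqrt r\,v+\xi .\tag{3}$$

The *evidence* for a set $U\subset\mathbb R^p$ measures how rare a false alarm can be made while every member of $U$ is still detected half of the time:

$$\mathcal E_r(U)=\sup\Big\{-\log\Pr\{\xi\in A\}:\ \Pr\{\sqrt r\,v+\xi\in A\}\ge\tfrac12\ \text{ for all }v\in U\Big\}.$$

The supremum is over Borel sets $A$, and $\mathcal E_r(\emptyset)=\infty$. For $q\ge0$ and $0\le m<1$, let

$$H(q)=\frac{q-\log(1+q)}2,\qquad h(m)=\sup_{q\ge0}\Big\{\frac{mq}2-H(q)\Big\}=\frac{-\log(1-m)-m}2 .\tag{4}$$

We compare the evidence at strength $r=Nm$ with the price $Nh(m)$. Different parts of $\mathcal V$ may call for different values of $m$. We therefore use the grid $m_j=j/\sqrt N$, for integers $1\le j<\sqrt N$, and define

$$\Gamma(\mathcal V,N)=\sup_{\mathcal V=\bigcup_jU_j}\ \min_j\big\{\mathcal E_{Nm_j}(U_j)-Nh(m_j)\big\}.\tag{5}$$

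**Theorem 1.** *For $0<\varepsilon<1/2$ there is a constant $C=C(B,\varepsilon)$ such that, for all $n\ge C$, all $p$, and every nonempty set $\mathcal V\subset\{\|v\|^2\le B\}$,*

$$\frac1C\,e^{-\Gamma_+(\mathcal V,(1+\varepsilon)n)}-e^{-n/C}\ \le\ R_n^G(\mathcal V)\ \le\ R_n(\mathcal V)\ \le\ C\,e^{-\Gamma(\mathcal V,(1-\varepsilon)n)/C}+e^{-n/C},$$

*where $\Gamma_+=\max(\Gamma,0)$. In particular, for any sequence of such sets, $R_n(\mathcal V_n)\to0$ if $\Gamma(\mathcal V_n,(1-\varepsilon)n)\to\infty$, and only if $\Gamma(\mathcal V_n,(1+\varepsilon)n)\to\infty$.*

In words, a component can be found in $n$ samples when, for some $m$, it can be found in one spectrum of strength $nm$ at a false alarm rate well below $e^{-nh(m)}$. The theorem also shows that Gaussian scores are least favorable, so not knowing the score law costs nothing in the worst case.

Two leading order calculations illustrate the rule.

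* If $v$ is known, the evidence is $r\lambda/2$. Maximizing over $m$ gives $nH(\lambda)$, the Kullback–Leibler divergence of the sample.
* If only $\|v\|^2=\lambda$ is known, the evidence is the chi-squared exponent $pH(r\lambda/p)$. We have $H(x)\le x^2/4\le h(x)$, with asymptotic equality as $x\to0$. So the evidence exceeds the price for some $m$ exactly when Eq. (1) holds.

### 2.2. From one spectrum to many samples

Theorem 1 follows from a statement about an arbitrary prior $\pi$ on the ball $\|v\|^2\le B$. The Rényi divergence of order $a$ associated with a likelihood ratio $L$ is $(a-1)^{-1}\log\mathbb E_0L^a$. Let $D_a(r)$ be this divergence for the spectrum (3) with $v\sim\pi$. Let $\mathcal D_a(t)$ be the divergence for a Poisson($t$) number of samples from Eq. (2), all sharing the same $v\sim\pi$.

**Theorem 2.** *For $0<\eta<1$ there is $\theta_0(B,\eta)>0$ such that the following hold for $0<\theta\le\theta_0$, every $p$ and every $\pi$.*

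*(a) For $\tau>0$, even if the prior also randomizes the score law,*

$$\mathcal D_{1-\theta}\big((1+\eta)\tau\big)\ \ge\ \sup_{0\le r<\tau}\big\{D_{1-\theta}(r)-\tau h(r/\tau)\big\}.$$

*(b) For Gaussian scores and $\tau\ge2/\eta$,*

$$\mathcal D_{1+\theta}\big((1-\eta)\tau\big)\ \le\ \sup_{0\le r<\tau}\big\{D_{1+\theta}(r)-\tau h(r/\tau)\big\}+C(B,\eta,\theta).$$

The error in (b) does not depend on $\tau$, $p$ or $\pi$. This is what allows it to rule out reliable detection.

### 2.3. Pseudorank estimation algorithm

The test behind Theorem 1 is not explicit. For smooth spectra an explicit one is available.

Call a positive semidefinite matrix $G$ with $\operatorname{Tr}G^2=n$ a *profile*. Define the filter $W=G(I+G)^{-1}$, and let $\ell_1(G)\ge\ell_2(G)\ge\cdots$ be the eigenvalues of $W^{1/2}X'XW^{1/2}/n$. Choose a countable family of profiles, and margins $t_G>0$ with $\sum_Ge^{-t_G^2/2}\le\alpha$. The estimate is

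$$\hat K=\max_G\ \#\Big\{i:\ \ell_i(G)>\frac{\sigma^2}{n}\big(\sqrt{n+\operatorname{Tr}G}+t_G\big)^2\Big\}.\tag{6}$$

Weights of this Wiener form are known to be optimal for estimating principal components from heteroscedastic samples [13]. Here they are applied to deterministic response vectors and compared with all possible tests.

### 2.4. Consistency and optimality of the algorithm

**Theorem 3.** *(a) For all $n$, $p$, $K$ and $V$, we have $\Pr\{\hat K>K\}\le\alpha$.*

*(b) Fix $K$ and $\varepsilon>0$, and let $n\to\infty$. Suppose that the family contains a profile $G=G_n$ with*

$$(1+\|G\|)\operatorname{Tr}G=O(n),\qquad(1+t_G)\|G\|=o(\sqrt n),\qquad V'GV\succeq(1+\varepsilon)\sigma^2I_K .$$

*Then $\Pr\{\hat K\ge K\}\to1$.*

Now suppose that, in some orthonormal basis,

$$\mathcal V_n=\{v:(v_1^2,\dots,v_p^2)\in\mathcal A_n\},$$

where $\mathcal A_n\subset[0,\infty)^p$ is closed and convex. Such sets are called quadratically convex [7]. They include ellipsoids and hyperrectangles with a central ball removed. Let $a=a_n$ be the point of $\mathcal A_n$ nearest to the origin.

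Consider all models (2) with $K\le K_{\max}$ such that $Ve\in\mathcal V_n$ for every unit vector $e\in\mathbb R^K$. Here $K_{\max}\geq1$ is fixed.

**Theorem 4.** *(a) If $\limsup\sqrt n\,\|a\|/\sigma^2<1$, no estimator of $K$ is uniformly consistent, even between $K=0$ and $K=1$ with Gaussian scores.*

*(b) Suppose that $\liminf\sqrt n\,\|a\|/\sigma^2>1$, and that*

$$\|a\|_\infty=o(\|a\|),\qquad\|a\|_1\|a\|_\infty=O(\|a\|^2),\qquad\|a\|_1=O(\sigma^2).$$

*Then the estimator (6), with the single profile $G=\sqrt n\operatorname{diag}(a)/\|a\|$ and $t_G\to\infty$ slowly enough, is uniformly consistent.*

For these classes the limit of detection is thus $\|a\|=\sigma^2/\sqrt n$. Without prior knowledge $a_j=\lambda/p$, and we recover Eq. (1).

## 3. Examples

### 3.1. Smooth spectra

Write $v$ in a basis ordered by frequency. Fix $s,L,\sigma>0$, let $p\ge n$, and consider the Sobolev class

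$$\mathcal V(\lambda)=\Big\{v:\ \|v\|^2\ge\lambda,\ \ \sum_jj^{2s}v_j^2\le L^2\Big\}.$$

Enumerate the positive rationals as $s_1,s_2,\dots$. For $i\ge1$ and $2\le k\le n$, take the diagonal profile proportional to $(1-(j/k)^{2s_i})_+$, with $t_G^2=2\log(3i^2k^2n)$. The resulting estimator has $\alpha\le1/n$ and depends on neither $s$ nor $L$.

**Corollary 1.** *Fix $0<\varepsilon<1$ and let*

$$\lambda_{\rm crit}=\big((4s+1)L^2\big)^{\frac1{4s+1}}\Big(\frac{4s+1}{4s+2}\cdot\frac{\sigma^4}n\Big)^{\frac{2s}{4s+1}}.\tag{7}$$

*Over the models of Section 2.4 built on $\mathcal V(\lambda)$, this estimator is uniformly consistent if $\lambda\ge(1+\varepsilon)\lambda_{\rm crit}$. No estimator is uniformly consistent if $\lambda\le(1-\varepsilon)\lambda_{\rm crit}$.*

**Proof.** Define $k$ by $k^{2s}=(4s+1)L^2/\lambda_{\rm crit}$. Then $k\asymp n^{1/(4s+1)}$ and $\lambda_{\rm crit}^2=\frac{4s+1}{4s+2}\sigma^4k/n$. For $w_j=(1-(j/k)^{2s})_+$, Riemann sums give

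$$\sum w_j\sim\frac{2sk}{2s+1},\qquad\sum j^{2s}w_j\sim\frac{k^{2s}}{4s+1}\sum w_j,\qquad\sum w_j^2\sim\frac{4s}{4s+1}\sum w_j .$$

Suppose $\lambda\le(1-\varepsilon)\lambda_{\rm crit}$. The point $(1-\varepsilon/2)\lambda_{\rm crit}\,w/\sum w_j$ lies in $\mathcal A_n$ for large $n$, and its norm is asymptotic to $(1-\varepsilon/2)\sigma^2/\sqrt n$. Theorem 4(a) applies.

Suppose $\lambda\ge(1+\varepsilon)\lambda_{\rm crit}$. Every $v\in\mathcal V(\lambda)$ satisfies

$$\sum w_jv_j^2\ \ge\ \lambda-L^2k^{-2s}\ \ge\ (1+\varepsilon)\frac{4s}{4s+1}\lambda_{\rm crit}\ \sim\ (1+\varepsilon)\frac{\sigma^2\|w\|}{\sqrt n}.$$

Replace $k$ by $\lceil k\rceil$, and $s$ by a fixed, slightly larger rational. This increases each $w_j$ and changes $\|w\|$ by a factor arbitrarily close to one. The corresponding profile has $\operatorname{Tr}G\asymp\sqrt{nk}$, $\|G\|\asymp\sqrt{n/k}$ and $t_G\asymp\sqrt{\log n}$. Theorem 3 applies. □

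The shape of $w$ is the one found by Ermakov [11] for testing the mean of a Gaussian sequence. The behavior here differs in two ways. In that problem the error tends to zero only when the signal exceeds the critical rate by a diverging factor, whereas here a factor $1+\varepsilon$ suffices. Unknown smoothness costs a power of $\log\log n$ there [24], whereas here it costs nothing.

*Comparison with compression.* Keeping the first $k$ coefficients retains a variance of about $\lambda-L^2k^{-2s}$ in the worst case. The condition of [15] requires this to exceed $\sigma^2\sqrt{k/n}$. With the best $k$, reaching the limit (7) in this way takes

$$\frac{(4s+1)(4s+2)}{16s^2}$$

times as many samples. The factor is $15/8$ for $s=1$ and $45/32$ for $s=2$.

*Unknown noise level.* In this setting $\|X\|_F^2/(np)=\sigma^2(1+O_P(1/n))$, and every profile has $\operatorname{Tr}G\le n$. Corollary 1 therefore still holds if this estimate replaces $\sigma^2$ in Eq. (6) and the margins are doubled.

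### 3.2. Independent coordinates

Let $v=\sqrt{\lambda/p}\,(\zeta_1,\dots,\zeta_p)$, where the $\zeta_j$ are i.i.d. and bounded, with mean zero and variance one. Let the scores be Gaussian and $p/n\to c\in(0,\infty)$. Write $\psi(x)$ for the Kullback–Leibler divergence of $\sqrt x\,\zeta_1+\mathcal N(0,1)$ from $\mathcal N(0,1)$, and set

$$\lambda_c=\sup\{\lambda:\ c\,\psi(m\lambda/c)\le h(m)\ \text{ for all }0<m<1\}.$$

This is the known threshold for estimating $v$ [18].

**Corollary 2.** *Under this prior, the smallest sum of the two error probabilities tends to zero if $\lambda>\lambda_c$. It stays bounded away from zero if $\lambda<\lambda_c$.*

**Proof.** We have $D_a(r)=p\,\psi_a(r\lambda/p)$, where $\psi_a$ is the scalar Rényi divergence. It is continuous in $(a,x)$ and positive for $x>0$. Also $\psi_a(x)\sim ax^2/4$ as $x\to0$, uniformly for $a$ near one. Hence $\psi_a/\psi\to1$ uniformly on bounded intervals as $a\to1$.

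If $\lambda>\lambda_c$, apply Theorem 2(a) with $\tau=(1-2\eta)n$. For small $\eta$ and $\theta$, the divergence grows linearly in $n$.

If $\lambda<\lambda_c$, take $\tau=(1+2\eta)n$ with $\eta$ small. Since $\psi$ is convex and $\psi(0)=0$, we have $p\,\psi(m\tau\lambda/p)\le(\lambda/\lambda_c)\,\tau h(m)$ for large $n$. For small $\theta$, Theorem 2(b) gives a bounded divergence.

Eqs. (15) and (16) of Appendix B convert both statements into the asserted error bounds. □

The second assertion is the analogue, for Gaussian scores, of the impossibility of detection conjectured in [8]. For sufficiently sparse $\zeta_1$ one has $\lambda_c<\sqrt c$, in agreement with [3,21].

## 4. Summary and discussion

Under any prior knowledge, the limit of detection of a component is set by comparing the evidence in one spectrum with the universal price $nh(m)$. For smoothness classes the limit is explicit, and a filtered eigenvalue count attains it.

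The results have the following limits. The noise is Gaussian and homoscedastic. Theorem 1 assumes that $\lambda/\sigma^2$ is bounded. This is harmless when $p=O(n)$, since ordinary PCA finds the stronger components. Theorem 1 concerns one component and makes no claim about computational cost. We have proved optimal counting of several components only for the classes of Theorem 4 and Corollary 1. Counting under arbitrary prior knowledge remains open.

## Appendix A. Proof of Theorem 2

Let $Y_s$ be a standard Brownian motion in $\mathbb R^p$. For a probability measure $\mu$ on the ball, the likelihood ratio of a spectrum of strength $s$, evaluated at $y=Y_s/\sqrt s$, is

$$\Lambda_{\mu,s}=\int e^{\langle v,Y_s\rangle-s\|v\|^2/2}\,d\mu(v).$$

For any probability measure on the ball, let $b$ be its mean, $\Sigma$ its covariance, $M=\Sigma+bb'$, and $q=\|b\|^2\le B$.

**Lemma 1.** *Let $a>0$, $\kappa=a(a-1)/2$ and $g_\mu(s)=\mathbb E_0\Lambda_{\mu,s}^a$. Then*

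$$g_\mu'=\kappa\,\mathbb E_0[\Lambda^aq],\qquad g_\mu''=\kappa\,\mathbb E_0\big[\Lambda^a\big(\kappa q^2+2(a-1)b'\Sigma b+\|\Sigma\|_F^2\big)\big],$$

*where $b,\Sigma,q$ refer to the posterior at time $s$.*

**Proof.** Itô's formula gives the standard filtering equations $d\Lambda=\Lambda\,b'dY$ and $db=\Sigma(dY-b\,ds)$, as in [10]. Hence

$$d\Lambda^a=\Lambda^a(a\,b'dY+\kappa q\,ds),\qquad dq=2b'\Sigma(dY-b\,ds)+\|\Sigma\|_F^2\,ds.$$

Take expectations of $\Lambda^a$ and of $\Lambda^aq$. The stochastic integrals are martingales, since $b$ and $\Sigma$ are bounded and $\Lambda$ has all moments. □

Next let $f_\mu$ be the likelihood ratio of one sample $uv+\xi$ with $v\sim\mu$.

**Lemma 2.** *For $0<\eta<1$ there is $\theta_0(B,\eta)\le1/(4B)$ such that the following hold for $0<\theta\le\theta_0$, with $q$ and $\Sigma$ those of $\mu$.*

*(a) Even if $\mu$ also randomizes the score law,*

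$$\mathbb E_0f_\mu^{1-\theta}-1\le-\theta H(q)/(1+\eta).$$

*(b) For Gaussian scores, $a=1+\theta$ and every $A>0$,*

$$\mathbb E_0f_\mu^{1+\theta}-1\le\theta(1+\eta)H(q)+C_A\|\Sigma\|_F^2+\frac1\kappa\,\mathbb E\Big[\mathbf 1_{|u|>A}\big(g_\mu(u^2)-1-\kappa qu^2\big)\Big],$$

*where $C_A$ depends only on $A,B,\eta,\theta$.*

**Proof.** We use throughout that $H(q)\ge q^2/(4(1+q))$.

(a) For $q=0$ this is Jensen's inequality. Otherwise put $z=\langle x,b\rangle/\|b\|$ and

$$w=\frac12\Big(\frac{qz^2}{1+q}-\log(1+q)\Big),$$

so that $\mathbb E_0e^w=1$. The arithmetic–geometric mean inequality gives

$$f_\mu^{1-\theta}\le(1-\theta)f_\mu e^{-\theta w}+\theta e^{(1-\theta)w}.$$

Hence $\mathbb E_0f_\mu^{1-\theta}\le\theta+(1-\theta)\mathbb E_\mu e^{-\theta w}$.

We have $\mathbb E_\mu z^2\ge1+q$ and $\mathbb E_\mu z^4\le C(B)$. So $\mathbb E_\mu w\ge H(q)$ and $\mathbb E_\mu w^2\le C(B)H(q)$. Since $w\ge-B/2$, Taylor's formula gives

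$$\mathbb E_\mu e^{-\theta w}\le1-\theta\big(1-C(B)\theta\big)H(q),$$

which proves (a).

(b) Write $\mathcal J(f)=\mathbb E_0f^{1+\theta}-1\ge0$. Let $f_\mu^A$ be the likelihood ratio when $u$ is conditioned on $|u|\le A$. Let $\bar\mu$ be the average of $\mu$ and its reflection through the origin. By convexity,

$$\mathcal J(f_\mu)\le\mathcal J(f_\mu^A)+\mathbb E\big[\mathbf 1_{|u|>A}\big(g_{\bar\mu}(u^2)-1\big)\big].\tag{8}$$

*Large scores.* We have $\kappa\le\theta\le1$ and $\|M\|_F^2=q^2+2b'\Sigma b+\|\Sigma\|_F^2$. So for any measure, Lemma 1 gives

$$\kappa^2\,\mathbb E_0[\Lambda^a\|M\|_F^2]\le g''\le\kappa\,\mathbb E_0[\Lambda^a\|M\|_F^2].$$

The function $\Lambda^a\|M\|_F^2=\|\Lambda M\|_F^2/\Lambda^{1-\theta}$ is jointly convex in $(\Lambda,\Lambda M)$, and this pair is linear in the measure. Reflection does not change its expectation. Therefore $g_{\bar\mu}''\le g_\mu''/\kappa$. Since $g_{\bar\mu}'(0)=0$, integrating twice gives

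$$g_{\bar\mu}(s)-1\le\big(g_\mu(s)-1-\kappa qs\big)/\kappa .$$

This bounds the last term of Eq. (8).

*Bounded scores.* Let $f_b^A$ and $f_b$ correspond to the point mass at $b$. Use the identity

$$\mathbb E_0\big[e^{\langle y,\xi\rangle-\|y\|^2/2}\,e^{\langle\tilde y,\xi\rangle-\|\tilde y\|^2/2}\big]=e^{\langle y,\tilde y\rangle}$$

and expand the exponential. This gives

$$\mathbb E_0(f_\mu^A-f_b^A)^2\le\sum_{d\ge2}\frac{A^{2d}}{d!}\Big\|\int v^{\otimes d}d\mu-b^{\otimes d}\Big\|^2 .$$

For $j\ge2$,

$$\Big\|\int(v-b)^{\otimes j}d\mu\Big\|^2=\iint\langle v-b,\tilde v-b\rangle^j\,d\mu\,d\mu\le(4B)^{j-2}\|\Sigma\|_F^2 .$$

Expanding $v=b+(v-b)$ bounds the $d$th tensor norm by $3^dB^{(d-2)/2}\|\Sigma\|_F$. Hence $\mathbb E_0(f_\mu^A-f_b^A)^2\le C_A\|\Sigma\|_F^2$.

Now $\mathcal J(f)=\mathbb E_0\phi(f)$ with $\phi(x)=x^{1+\theta}-1-(1+\theta)(x-1)$. The function $\sqrt\phi$ is Lipschitz on $[0,\infty)$, because $\phi'^2/\phi$ is bounded. By Minkowski's inequality,

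$$\mathcal J(f_\mu^A)^{1/2}\le\mathcal J(f_b^A)^{1/2}+C_A\|\Sigma\|_F .\tag{9}$$

Finally, $f_b^A$ increases with $|\langle x,b\rangle|$, and removing the truncation makes this variable stochastically larger. Thus $\mathbb E_0(f_b^A)^{1+\theta}\le\mathbb E_0[f_b\,(f_b^A)^\theta]$. Hölder's inequality then gives

$$\mathcal J(f_b^A)\le\mathcal J(f_b)=(1+q)^{-\theta/2}(1-\theta q)^{-1/2}-1\le\theta\big(1+C(B)\theta\big)H(q).$$

Square Eq. (9), using $(x+y)^2\le(1+\eta/3)x^2+(1+3/\eta)y^2$. This completes the proof. □

**Proof of Theorem 2.** Let $L_{t,r}$ be the likelihood ratio of a Poisson($t$) number of samples together with a spectrum of strength $r$, all sharing the same $v$. Let $\mu$ be the corresponding posterior. Put $\Psi(t,r)=\mathbb E_0L_{t,r}^a$, and let $\mathbb E^*$ be expectation with weight $L_{t,r}^a/\Psi$.

By Jensen's inequality, the moment of order $a=1\pm\theta$ with exactly $k$ samples grows at most exponentially in $k$. So the Poisson series may be differentiated term by term. With Lemma 1 this gives

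$$\frac{\Psi_t}\Psi=\mathbb E^*\big[\mathbb E_0f_\mu^a-1\big],\qquad\frac{\Psi_r}\Psi=\kappa\,\mathbb E^*q,\qquad\frac{\Psi(t,r+s)}{\Psi(t,r)}=\mathbb E^*g_\mu(s).\tag{10}$$

(a) Take $a=1-\theta$ and follow the segment $((1+\eta)\tau x,\,(1-x)r)$ for $0\le x\le1$. By Lemma 2(a) and Eq. (4),

$$\frac d{dx}\log\Psi\le\theta\,\mathbb E^*\Big[\frac{rq}2-\tau H(q)\Big]\le\theta\tau h(r/\tau).$$

Integrate and divide by $-\theta$.

(b) Take $a=1+\theta$ and $\Phi=\theta^{-1}\log\Psi$. By Lemma 1,

$$\Phi_r=\frac{1+\theta}2\,\mathbb E^*q\in[0,B],\qquad\Phi_{rr}\ge\frac12\Big(\kappa\operatorname{Var}^*q+\mathbb E^*\|\Sigma\|_F^2\Big).\tag{11}$$

Put $\tau_t=\tau-(1+\eta/2)t$. For $t\le t_1=(1-\eta)\tau$ we have $\tau_t\ge\eta\tau/2\ge1$. On the region $0\le t\le t_1$, $0\le r<\tau_t$, consider

$$F(t,r)=\Phi(t,r)-\tau_t\,h(r/\tau_t)-C_1\log(\tau/\tau_t),$$

with $C_1$ to be chosen. Since $h(m)\to\infty$ as $m\to1$, the function $F$ attains its maximum. Suppose it does so at a point with $t>0$, and put $m=r/\tau_t$.

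At this point $F_t\ge0$, $F_r=0$ and $F_{rr}\le0$. The last two statements hold even if $r=0$, because $\Phi_r\ge0=h'(0)$. Thus

$$\Phi_r=h'(m)=\frac m{2(1-m)},\qquad\frac1{1-m}\le1+2B,\qquad\Phi_{rr}\le\frac{h''(m)}{\tau_t}\le\frac{C(B)}{\tau_t}.\tag{12}$$

We first bound the large score term of Lemma 2(b). Let $\Delta(s)=\Phi(t,r+s)-\Phi(t,r)$, so that $0\le\Delta(s)\le Bs$. We claim that

$$\Delta(s)\le\Phi_rs+C(B)s^2/\tau_t\qquad\text{for all }s\ge0 .$$

For $s\le\tau_t(1-m)/2$ this follows from maximality and Taylor's formula for $h$. For larger $s$ it follows from $\Delta\le Bs$. By Eq. (10) and $\theta B\le1/4$,

$$\mathbb E^*\big[g_\mu(s)-1-\kappa qs\big]=e^{\theta\Delta(s)}-1-\theta\Phi_rs\le C(B)\,e^{s/4}(1+s^4)\big(\Phi_r^2+1/\tau_t\big).$$

Now $\mathbb E[e^{u^2/4}(1+u^8)]<\infty$ and $\Phi_r^2\le C(B)H(2\Phi_r)$. So we can fix $A=A(B,\eta,\theta)$ such that the large scores contribute at most $\frac\eta4H(2\Phi_r)+1/\tau_t$ to $\Phi_t$.

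For the other terms, $H''\le1/2$ and $\mathbb E^*q\le2\Phi_r$ give

$$\mathbb E^*H(q)\le H(2\Phi_r)+\tfrac14\operatorname{Var}^*q .$$

By Eqs. (11) and (12), both $\operatorname{Var}^*q$ and $\mathbb E^*\|\Sigma\|_F^2$ are at most $C(B,\theta)/\tau_t$. Lemma 2(b), with $\eta/4$ in place of $\eta$, now yields

$$\Phi_t\le(1+\eta/2)H(2\Phi_r)+C_2/\tau_t,\qquad C_2=C_2(B,\eta,\theta).\tag{13}$$

On the other hand, Eq. (4) gives

$$\partial_t\big[\tau_th(r/\tau_t)\big]=(1+\eta/2)\big(mh'(m)-h(m)\big)=(1+\eta/2)H(2\Phi_r).$$

Choosing $C_1>C_2$ gives $F_t<0$, a contradiction. The maximum is therefore at $t=0$, and

$$\Phi(t_1,0)\le\sup_{0\le r<\tau}\big\{\Phi(0,r)-\tau h(r/\tau)\big\}+C_1\log(2/\eta).$$

This is (b). □

## Appendix B. Proof of Theorem 1

Fix $0<\theta<1/4$ and put $\rho^2=1-2\theta$. Let $T_\rho f(y)=\mathbb Ef(\rho y+\sqrt{1-\rho^2}\,\xi)$.

Borell's reverse hypercontractive inequality [4] states that $\|T_\rho f\|_{p_2}\ge\|f\|_{p_1}$ for $f\ge0$, whenever $p_2<p_1<1$ and $\rho^2\le(1-p_1)/(1-p_2)$. The norms are taken under the standard Gaussian measure. With $p_1=-p_2=\theta/(1-\theta)$ it gives

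$$\mathbb E_0(T_\rho\mathbf 1_A)^{-\theta}\le\mathbb E_0(T_\rho\mathbf 1_A)^{-\theta/(1-\theta)}\le1/\Pr\{\xi\in A\}.\tag{14}$$

Below we regard $\Lambda_{\pi,r}$ as a function of $y$.

**Lemma 3.** *Suppose that $\Pr\{\sqrt r\,v+\xi\in A\}\ge\delta$ for all $v$ in the support of $\pi$.*

*(a) If $\Pr\{\xi\in A\}\le e^{-d}$, then $D_{1-\theta}(r/\rho^2)\ge d-\theta^{-1}\log(1/\delta)$.*

*(b) If $\Lambda_{\pi,r}\le e^d$ on $A$, then $D_{1+\theta}(\rho^2r)\le d+\theta^{-1}\log(1/\delta)$.*

**Proof.** (a) Let $\varphi=T_\rho\mathbf 1_A$ and $\Lambda=\Lambda_{\pi,r/\rho^2}$. Eq. (14), applied to the sets $A-\sqrt r\,v$, gives $\mathbb E_0[\Lambda\varphi^{-\theta/(1-\theta)}]\le1/\delta$. By Hölder's inequality,

$$\mathbb E_0\Lambda^{1-\theta}\le\big(\mathbb E_0[\Lambda\varphi^{-\theta/(1-\theta)}]\big)^{1-\theta}(\mathbb E_0\varphi)^\theta\le e^{-\theta d}/\delta .$$

(b) Let $\Lambda_v$ be the likelihood ratio of the single vector $v$ at strength $\rho^2r$. Put

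$$\varphi_v(y)=(T_\rho\mathbf 1_{A-\sqrt rv})(y-\rho\sqrt r\,v).$$

Bayes' formula gives $\int\Lambda_v\varphi_v\,d\pi=T_\rho(\Lambda_{\pi,r}\mathbf 1_A)\le e^d$. By Hölder's inequality,

$$\Big(\int\Lambda_v\,d\pi\Big)^{1+\theta}\le e^{\theta d}\int\Lambda_v\varphi_v^{-\theta}\,d\pi .$$

By Eq. (14), the last integral has expectation at most $1/\delta$. □

We need three elementary facts. First, the Bayes risk of a prior with likelihood ratio $L$ is $\mathbb E_0\min(1,L)$, and

$$2^{-(1+\theta)/\theta}\big(\mathbb E_0L^{1+\theta}\big)^{-1/\theta}\le\mathbb E_0\min(1,L)\le\mathbb E_0L^{1-\theta}.\tag{15}$$

For the left inequality, a test of power below $1/2$ has risk at least $1/2$. A test $\varphi$ of power at least $1/2$ is handled by Hölder's inequality applied to $\mathbb E_0L\varphi$.

Second, the Bayes risk $\beta_k$ with $k$ samples is nonincreasing in $k$. For a Poisson variable $Q$, this gives

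$$\mathbb E\beta_Q-\Pr\{Q<n\}\le\beta_n\le\mathbb E\beta_Q+\Pr\{Q>n\}.\tag{16}$$

Third, the power series of $h$ shows that $h(xm)\le x^2h(m)$ for $0\le x\le1$, and that $Nh(m_j)\ge j^2/4$. We write $r_j=Nm_j$.

**Proof of the upper bound.** Let $N=(1-\varepsilon)n$. The bound is trivial if $\Gamma(\mathcal V,N)\le0$, so take $0<\gamma<\Gamma(\mathcal V,N)$. By the minimax theorem for dominated testing problems [14], $R_n$ is the supremum of the Bayes risks of finitely supported priors. Fix such a prior.

Choose a covering $(U_j)$ with $\mathcal E_{r_j}(U_j)>\gamma+Nh(m_j)$ for all $j$. Write the prior as a mixture of priors $\pi_j$ supported on $U_j$. Apply Lemma 3(a) to $\pi_j$, and then Theorem 2(a) with $\tau=N/\rho^6$ and $r=r_j/\rho^2$. Since

$$\tau h(r/\tau)=\tau h(\rho^4m_j)\le\rho^2Nh(m_j),$$

the prior $\pi_j$ satisfies

$$\mathcal D_{1-\theta}\big((1+\eta)\tau\big)\ge\gamma+\theta j^2/2-\theta^{-1}\log2 .$$

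Choose $\eta$, and then $\theta$, so small that $(1+\eta)\tau\le(1-\varepsilon/2)n$. By subadditivity of $x^{1-\theta}$, the likelihood ratio of the mixture satisfies

$$\mathbb E_0L^{1-\theta}\le2e^{-\theta\gamma}\sum_je^{-\theta^2j^2/2}.$$

Eqs. (15) and (16) and the exponential Poisson tail bound finish the proof. □

**Proof of the lower bound.** Let $N=(1+\varepsilon)n$ and $\gamma=\Gamma_+(\mathcal V,N)+1$. Put

$$d_j=\gamma+Nh(m_j)+\log(8j^2).$$

Choose a finite $1/(6\sqrt N)$-net $\mathcal V'\subset\mathcal V$. At any strength $r\le N$, the law of the spectrum of a point of $\mathcal V$ is within total variation $1/6$ of that of a net point.

*Step 1: a least favorable prior.* For a prior $\pi$ on $\mathcal V'$, let $A_j^\pi=\{\Lambda_{\pi,r_j}>e^{d_j}\}$. This set has null probability at most $e^{-d_j}$. Say that $\pi$ *catches* $v$ at $j$ if $\Pr\{\sqrt{r_j}\,v+\xi\in A_j^\pi\}>5/6$. We claim that some $\pi$ gives mass at least $1/2$ to the points that it catches at no $j$.

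Suppose not. By von Neumann's minimax theorem, there is a random prior $\Pi$, taking finitely many values, that catches each $v\in\mathcal V'$ with probability at least $1/2$. Since $\sum_j1/(4j^2)<1/2$, each $v$ has an index $j$ at which it is caught with probability at least $1/(4j^2)$. Define

$$A_j=\big\{y:\Pr\{y\in A_j^\Pi\}\ge1/(8j^2)\big\}.$$

By Markov's inequality, $\Pr\{\xi\in A_j\}\le e^{-\gamma-Nh(m_j)}$.

Now condition on $\Pi$ catching $v$ at its index $j$. Under $y=\sqrt{r_j}\,v+\xi$, the conditional probability that $y\in A_j^\Pi$ has mean above $5/6$. It is therefore at least $1/2$ with probability at least $2/3$. So $A_j$ detects $v$ with probability at least $2/3$, and detects its neighbors in $\mathcal V$ with probability at least $1/2$. This gives $\Gamma(\mathcal V,N)\ge\gamma$, a contradiction.

Condition the prior of the claim on its uncaught points. This at most doubles its likelihood ratios. Lemma 3(b), applied to the complements of the sets $A_j^\pi$ with $\delta=1/6$, shows that the conditioned prior satisfies

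$$D_{1+\theta}(\rho^2r_j)\le d_j+C\qquad\text{for all }1\le j<\sqrt N.\tag{17}$$

*Step 2: transfer to samples.* Put $\tau=\rho^8N$. Given $r<\tau$, let $j\ge1$ be the least integer with $\rho^2r_j\ge r$.

If $j\le1/(1-\rho)$, then $d_j\le\gamma+C$ for large $n$. Otherwise $r>\rho^2r_{j-1}\ge\rho^3r_j$. Then $m_j\le\rho^5r/\tau<1$, and

$$\tau h(r/\tau)\ge\rho^{-2}Nh(m_j)\ge Nh(m_j)+\theta j^2/2 .$$

Since $D_{1+\theta}$ is nondecreasing, Eq. (17) gives in both cases

$$D_{1+\theta}(r)-\tau h(r/\tau)\le\gamma+C .$$

Theorem 2(b) yields $\mathcal D_{1+\theta}((1-\eta)\tau)\le\gamma+C$. Choose $\eta$, and then $\theta$, so small that $(1-\eta)\tau\ge(1+\varepsilon/2)n$. Eqs. (15) and (16) finish the proof. □

## Appendix C. Analysis of the algorithm

We restrict all vectors to the range of $G$, where $W^{-1}=I+G^{-1}$. Put $T=\operatorname{Tr}G$.

**Proof of Theorem 3(a).** Let $Z$ be a standard Gaussian matrix with at most $n$ rows, and let $G$ be any positive semidefinite matrix. Following [12], compare $x'Zb$ with $\|b\|\langle g,x\rangle+\langle\xi,b\rangle$. Here $x$ is a unit vector, $b'W^{-1}b\le1$, and $g$ is an independent standard Gaussian vector. The mean squared increments of the second process exceed those of the first by

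$$(\|b\|-\|\tilde b\|)^2+2(1-\langle x,\tilde x\rangle)(\|b\|\|\tilde b\|-\langle b,\tilde b\rangle)\ge0 .$$

The Sudakov–Fernique and Cauchy–Schwarz inequalities give

$$\mathbb E\|ZW^{1/2}\|\le\mathbb E(\|g\|^2+\xi'G\xi)^{1/2}\le\sqrt{n+T}.$$

Since $\|W\|\le1$, Gaussian concentration gives

$$\Pr\{\|ZW^{1/2}\|>\sqrt{n+T}+t\}\le e^{-t^2/2}.\tag{18}$$

Now take $Z$ to be the noise in $X$. The signal has rank at most $K$, so the $(K+1)$th singular value of $XW^{1/2}$ is at most $\|ZW^{1/2}\|$. Sum Eq. (18) over the profiles. □

**Proof of Theorem 3(b).** Let $U$ be the $n\times K$ score matrix, so that $U'U/n\to I$ in probability. After a rotation of the rows, $X$ consists of $K$ rows

$$Y=(U'U)^{1/2}V'+Z_1$$

and an independent standard Gaussian matrix $Z$ with $n-K$ rows. The matrix $Z_1$ is also standard Gaussian.

The assumptions give $T=O(n)$ and $T/\sqrt n\ge\sqrt n/\|G\|\gg1+t_G$. For a small fixed $\delta>0$, put

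$$z=n+T,\qquad z_1=z+2\delta T,\qquad N=z_1W^{-1}-Z'Z .$$

For large $n$, $\sqrt{z_1}>\sqrt z+t_G$. Eq. (18), applied to $(1+\delta)G$, shows that with probability tending to one

$$N\succeq\frac{\delta z_1}{1+\delta}\,G^{-1}.\tag{19}$$

It suffices to prove that $P=YN^{-1}Y'\succ I$. Indeed, for $b=N^{-1}Y'e$ with $e\ne0$ we then have

$$\|Xb\|^2-z_1b'W^{-1}b=e'(P^2-P)e>0 .$$

These vectors fill a $K$-dimensional subspace, so $n\ell_K(G)>z_1$.

*Step 1: one direction.* Fix $\eta>0$ and a vector $y$ with $y'Gy=1$. We show that, for $\delta$ small enough,

$$y'N^{-1}y\ge(1-\eta)/z\tag{20}$$

with probability tending to one, uniformly in $y$.

Put $b_0=Gy$, $\beta=\|b_0\|$ and $e_0=b_0/\beta$. Then $\beta^2\le\|G\|$, so $\beta^2T=O(n)$. Fix an integer $J$. For $j=1,\dots,J$, carry out the following Lanczos-type construction.

* Let $x_j$ be the normalized component of $Ze_{j-1}$ orthogonal to $x_1,\dots,x_{j-1}$.
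* Let $g_j$ be $Z'x_j$, with its component in the span of $e_0,\dots,e_{j-1}$ replaced by an independent standard Gaussian vector in that span.
* Let $b_j=Gg_j/\sqrt n$, and obtain $e_j$ from $b_j$ by Gram–Schmidt.

At each stage the unexposed block of $Z$ is standard Gaussian. Hence the $g_j$ are independent standard Gaussian vectors. Also $x_j'Ze_{j-1}=\sqrt n+O_P(1)$, and $x_j'Ze_i=0$ for $i<j-1$. For every vector $b$ it follows that

$$x_j'Zb=\sqrt n\,\langle e_{j-1},b\rangle+\langle g_j,b\rangle+O_P(\|b\|).\tag{21}$$

Take $c_j=1-j/J$, $b=b_0+\beta\sum_{j=1}^{J-1}c_jb_j$ and $S=\sum_{j=1}^{J-1}c_j^2$. We have $\operatorname{Tr}G^2=n$, $\|G\|=o(\sqrt n)$ and $T\gg\sqrt n$. Chebyshev's inequality therefore gives

$$\langle e_j,b\rangle=\beta(c_j+o_P(1)),\qquad\langle g_j,b\rangle=\frac{\beta T}{\sqrt n}(c_j+o_P(1)),$$

$$\langle y,b\rangle=1+o_P(1),\qquad b'G^{-1}b=1+\beta^2TS/n+o_P(1).$$

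Sum the squares of Eq. (21), using the exact identity $\sum_{j=1}^J\langle e_{j-1},b\rangle^2=\|b\|^2$. This gives

$$\|Zb\|^2\ge n\|b\|^2+2\beta^2T\sum_{j=1}^Jc_{j-1}c_j+\beta^2T^2S/n-o_P(n).$$

Consequently

$$z\,b'W^{-1}b-\|Zb\|^2\le z+\beta^2T\sum_{j=1}^J(c_{j-1}-c_j)^2+o_P(n)=z+\frac{\beta^2T}J+o_P(n).$$

Replacing $z$ by $z_1$ on the left adds at most $C\delta Jn+o_P(n)$. Choose $J$ large and then $\delta$ small. Eq. (20) follows from $y'N^{-1}y\ge\langle y,b\rangle^2/(b'Nb)$.

*Step 2: all signal directions.* Condition on $Y$. By Eq. (19), the form $zN^{-1}$ is bounded by a constant times $G$. Apply Eq. (20) to a fine finite net of the set $\{y'Gy=1\}$ in the row space of $Y$. This gives

$$P\succeq(1-2\eta)\,YGY'/z$$

with probability tending to one.

In $YGY'$, the signal term is at least $(1+\varepsilon-o_P(1))nI$. The cross terms are $O_P(\sqrt{\|G\|/n})$ relative to it, and $Z_1GZ_1'=TI+O_P(\sqrt n)$. Thus $YGY'\succeq(z+\varepsilon n/2)I$ with probability tending to one. Since $z=O(n)$, a small enough $\eta$ gives $P\succ I$. □

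**Proof of Theorem 4.** (a) Give $v$ the coordinates $\pm\sqrt{a_j}$, with independent fair signs. Let $\mathbf u\in\mathbb R^n$ be the vector of Gaussian scores. Let $\tilde L$ be the part of the likelihood ratio that comes from $\|\mathbf u\|^2\le(1+\delta)n$, so that $\mathbb E_0\tilde L\to1$. Using an independent copy $\tilde{\mathbf u}$ and the inequality $\cosh x\le e^{x^2/2}$, we get

$$\mathbb E_0\tilde L^2\le\mathbb E\Big[e^{\|a\|^2\langle\mathbf u,\tilde{\mathbf u}\rangle^2/2}\,\mathbf 1_{\|\mathbf u\|^2\le(1+\delta)n}\Big]\le\big(1-(1+\delta)n\|a\|^2\big)^{-1/2}.$$

This is bounded for small $\delta$. By the Cauchy–Schwarz inequality, a test whose level tends to zero has average power tending to zero.

(b) Since $a$ is the nearest point of a convex set, $\sum_ja_jv_j^2\ge\|a\|^2$ for all $v\in\mathcal V_n$. Hence $V'GV\succeq\sqrt n\,\|a\|\,I$. Moreover,

$$\operatorname{Tr}G=\frac{\sqrt n\,\|a\|_1}{\|a\|}=O(n),\qquad\|G\|\operatorname{Tr}G=O(n),\qquad\|G\|=o(\sqrt n).$$

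Theorem 3 applies along every sequence of models in the class, which gives uniform consistency. □
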